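# Gradients Are Enough: Optimal Higher-Order Rates for Large Convex Finite Sums by a Variance-Reduced Trust-Region Method

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the average of $N$ convex functions on a ball of radius $R$ in $\mathbb R^d$, each with an $L$-Lipschitz $p$-th derivative. It gives a variance-reduced trust-region method that queries only component gradients. For every $p\ge2$ and $N\ge d^{2p+4}$, the method reaches accuracy $\epsilon$ with
$$\tilde O\Big(N+N^{\frac{3p-1}{3p+1}}\big(LR^{p+1}/\epsilon\big)^{\frac2{3p+1}}\Big)$$
queries. The condition number enters only through logarithms. A lower bound matches this rate whenever it amounts to at most $(d/\log N)^{1/3}$ passes over the data, even for randomized algorithms that receive all derivatives up to order $p$. In that regime, Hessian and tensor oracles save at most logarithmic factors. A requirement of the form $N\ge d^{\Theta(p)}$ is necessary. For convex polynomials of even degree $p$, the threshold for minimization with $\tilde O(N)$ gradients is $N=d^{p/2+O(1)}$.

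## 1. Introduction

The problem studied here is
$$\min_{x\in X}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x),\qquad X=\{x\in\mathbb R^d:\|x\|\le R\},\tag{1}$$
where the components $f_i$ are convex.

If the gradients are $L_1$-Lipschitz, accelerated variance reduction solves (1) with $\tilde O(N+\sqrt{NL_1R^2/\epsilon})$ component gradients [1]. This is slow on ill-conditioned problems. Cutting-plane methods avoid polynomial dependence on $L_1$, but use $\tilde O(Nd)$ gradients. Second-order methods also avoid it, and reach the order $N+N^{5/7}\epsilon^{-2/7}$ [2]. Each of their queries, however, is a component Hessian, which costs $d$ gradients by finite differences.

Fang, Zheng and Lavaei [3] proposed TRSVR, which combines the SVRG estimator [4] with a trust region. It evaluates no function values, and its curvature matrix may depend on the sampled gradients. Their guarantee, stated for nonconvex problems, equals that of SVRG. Their experiments show more: on ill-conditioned logistic regression with $N=80{,}000$ and $d=32$, curvature obtained from gradient differences gives a clear advantage. This suggests a question:

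> *When there are many more samples than variables, can a variance-reduced trust-region method obtain from gradients alone everything that higher derivatives would provide?*

For convex components the answer is yes, in the following sense.

1. **An algorithm.** A gradient-only method solves (1) with $\tilde O((N+d^{2p+4})P)$ queries (Theorem 4.3), where
$$P:=\max\Big\{1,\ \Big\lceil\big(LR^{p+1}/(N\epsilon)\big)^{2/(3p+1)}\Big\rceil\Big\}.\tag{2}$$
For $p=2$ and large $N$, this is the rate of [2] without Hessians.

2. **Optimality among higher-order methods.** Every randomized algorithm with a $p$-th order oracle needs $\Omega(NP)$ queries, provided $P\le\min\{N,(d/\log 2N)^{1/3}\}$ (Theorem 5.1).

3. **The sample-size threshold.** For convex polynomials of even degree $p$, a $p$-th order oracle needs only $N$ queries. Gradients match this up to logarithms when $N\ge d^{p/2+2}$. They are polynomially worse when $d\le N\le d^{p/2-1-\alpha}$, for any fixed $\alpha>0$ (Theorem 5.2).

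**Notation.** Write $F=\sum_if_i$ and $\|u\|_H^2=u^THu$. The Euclidean ball is $B(x,r)$, the projection onto $X$ is $\Pi_X$, and $x^*$ solves (1). Positive constants $c,C$ depend only on $p$ and may change between occurrences. Put $\lambda=\log(8NdPL_1R^2/\epsilon)$. The notation $\tilde O$ hides a factor $C\lambda^C$. Only oracle queries are counted, and computations with explicitly known objects are exact.

## 2. Related Work

**Higher-order methods.** For one convex function, the optimal $p$-th order rate is $\epsilon^{-2/(3p+1)}$ [5, 6, 7]. Nesterov [8] showed that second derivatives suffice for the third-order rate. For finite sums with $p=2$, Tsedenov and Kovalev [9] obtained the order $N+N^{6/7}\epsilon^{-2/7}$ under average smoothness.

The closest work is that of Zhang, Chen, Li and Zhang [2], who treat individual smoothness. Both [2] and [9] query Hessians. The lower bound of [2] covers zero-respecting algorithms, and its extension to randomized algorithms is left open there. Theorem 5.1 supplies that extension in its stated range. Nonconvex higher-order finite sums are treated in [10].

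**Variance reduction with curvature.** Subsampled Newton and preconditioned methods improve conditioning for linear predictors or near a solution [11, 12, 13]. Ellipsoidal rounding followed by importance sampling comes from $\ell_1$ and $\ell_p$ regression [14, 15]. Estimating importance at random points appears in the sparsification of sums of norms [16]. Section 3 adapts these ideas to black-box components, with only polylogarithmically many queries per component on average. Dong et al. [17] improve on cutting planes under a different assumption, namely that each component involves few coordinates.

**Other ingredients.** The outer loop is an accelerated proximal-point scheme [18]. Its radius is that of ball acceleration [19], and it amortizes inner steps as in [6]. The inner analysis follows [4], with weighted sampling as in [20]. The lower bounds use randomly rotated chains [21] whose links are hidden in random components [22]. The noise in Theorem 5.2(b) is borrowed from tensor PCA [23].

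## 3. Algorithm Design

The outer loop reduces (1) to $\tilde O(P)$ trust-region subproblems
$$x^\circ=\arg\min_{x\in\mathcal T}\ \Phi(x),\qquad \Phi(x)=F(x)+\tfrac\Lambda2\|x-y\|^2.\tag{3}$$
Here $y\in X$, and $\mathcal T\subseteq X$ is convex with diameter at most $\varrho:=RP^{-3/2}$.

---
**Algorithm 1 (outer loop).** Set $x=0$ and $\Delta=NL_1R^2$. While $\Delta>N\epsilon$, run the following *phase*.

1. Set $x_0=x$, $v_0=0$, $\Lambda=\Delta P^2/R^2$, and $\zeta=\min\big\{\frac{\varrho^2}{32R},\frac{\Delta}{16PR(NL_1+\Lambda)}\big\}$.
2. For $k=0,\dots,4P-1$:
   - Set $y_k=(1-1/P)x_k+v_k/P$ and $w=y_k$.
   - Use Algorithm 2 to solve (3) to distance $\zeta$, with $y=y_k$ and $\mathcal T=X\cap B(w,\varrho/2)$. Replace $w$ by the result. Repeat until a step has length at most $\varrho/4$.
   - Set $x_{k+1}=w$ and $v_{k+1}=\Pi_X\big(v_k-P(y_k-x_{k+1})\big)$.
3. Set $x=\frac1{4P}\sum_{k<4P}x_k$ and halve $\Delta$.

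Return $x$.

---

Since $\Delta>N\epsilon$, definition (2) ensures
$$\Lambda\ge L\varrho^{p-1}.\tag{4}$$

The subproblem solver works in *stages*. A stage starts from $\bar x\in\mathcal T$ and a bound $\Gamma\ge\mathcal E(\bar x)$, where
$$\mathcal E(x):=\langle\nabla\Phi(x),x-x^\circ\rangle.$$
It first *localizes* $x^\circ$, learning a metric and sampling weights from gradient differences. It then runs SVRG in that metric.

Split $[N]$ into $n=\min\{N,d^2\}$ groups of size at most $\lceil N/n\rceil$. Put $\sigma=1/(4d^2)$ and $q=\lceil C\lambda\rceil$.

---
**Algorithm 2 (subproblem solver).** Take any $\bar x\in\mathcal T$ and set $\Gamma=4R^2(NL_1+\Lambda)$. While $\Gamma>\Lambda\zeta^2$, set $r=\min\{\varrho,\sqrt{\Gamma/\Lambda}\}$ and run the following stage.

1. **Localization.** For each group $G$, maintain an ellipsoid $E=\{x:\|x-z\|_A\le1\}$, initially $B(\bar x,2r)$. Repeat until the group is accepted:
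   - If $\|z-\bar x\|>2r$, update $E$ with the cut $\langle z-\bar x,x-z\rangle\le0$.
   - Otherwise put $H=A+I/r^2$. Let $h_0=0$ and $h_l=\sigma H^{-1/2}\xi_l$, with fresh uniform $\xi_1,\dots,\xi_q\in\{\pm1\}^d$. Compute
   $$w_l=\sum_{i\in G}\big(\nabla f_i(z+h_l)-\nabla f_i(\bar x)\big),\qquad l=0,\dots,q.$$
   If some $\|w_l\|_{A^{-1}}>8d\Gamma$, update $E$ with the cut $\langle w_l,x-z\rangle\le\|w_l\|_{A^{-1}}/(2d)$. If not, accept the group and record $E_G=E$, $H_G=H$, and
   $$M_i=\max_l\langle\nabla f_i(z+h_l)-\nabla f_i(z),h_l\rangle\qquad(i\in G).$$
2. **Region, metric and weights.** Set $Y=\mathcal T\cap B(\bar x,r)\cap\bigcap_GE_G$ and
$$\bar H=\frac1n\sum_GH_G,\qquad W=\frac\Gamma{40}\bar H+\Lambda I,\qquad \kappa_i=C\Big(1+\frac{nM_i}{\sigma^p\Gamma}\Big).$$
3. **Variance reduction.** Pick $\hat z\in Y$. Define
$$f_0(x)=\tfrac\Lambda2\|x-y\|^2+\tfrac\Gamma{80}\|x-\hat z\|_{\bar H}^2,\qquad\Psi=f_0+F,$$
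and put $\kappa_0=1$, $\kappa=\sum_{i=0}^N\kappa_i$. Starting from $\tilde x=\hat z$, run $\lceil C\lambda\rceil$ epochs. An epoch computes $\nabla\Psi(\tilde x)$, sets $x=\tilde x$, and takes $S=\lceil13\kappa\rceil$ steps. Each step draws $i\in\{0,\dots,N\}$ with probability $\kappa_i/\kappa$ and sets
$$\bar g=\frac\kappa{\kappa_i}\big(\nabla f_i(x)-\nabla f_i(\tilde x)\big)+\nabla\Psi(\tilde x),\qquad x\leftarrow\arg\min_{x'\in Y}\ \bar g^Tx'+\frac{5\kappa}2\|x'-x\|_W^2.$$
The next $\tilde x$ is chosen uniformly among the $S$ points from which a step was taken.
4. Set $\bar x=\tilde x$ and halve $\Gamma$.

Return $\bar x$.

---

**Remark 3.1.** As in TRSVR, an inner step minimizes a quadratic model with an SVRG gradient and a gradient-dependent matrix. Here the shape of the trust region and the sampling probabilities are learned as well.

## 4. Algorithm Analysis

**Assumption 4.1.** Fix an integer $p\ge2$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and its $p$-th derivative is $L$-Lipschitz in operator norm. Moreover, $\|\nabla f_i(0)\|\le L_1R$ and $\nabla^2f_i\preceq L_1I$ on $B(0,4R)$. These parameters are known, and $0<\epsilon\le L_1R^2$.

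**Definition 4.2.** An algorithm *solves* (1) with $K$ queries if, on every admissible instance, it makes at most $K$ component queries and returns $x\in X$ such that $f(x)-f(x^*)\le\epsilon$ with probability at least $2/3$.

### 4.1 Main theorem

**Theorem 4.3.** Under Assumption 4.1, Algorithm 1 solves (1) with
$$C\,(N+d^{2p+4})\,P\,\lambda^4$$
component gradients, the run being aborted if it exceeds this budget.

**Corollary 4.4.** If $N\ge d^{2p+4}$, the gradient complexity is
$$\tilde O\Big(N+N^{\frac{3p-1}{3p+1}}(LR^{p+1}/\epsilon)^{\frac2{3p+1}}\Big).$$

For $L=R=1$, the second term is $N^{5/7}\epsilon^{-2/7}$ when $p=2$ and $N^{4/5}\epsilon^{-1/5}$ when $p=3$. Accuracy $LR^{p+1}/N$ costs only polylogarithmically many passes.

### 4.2 Analysis outline

The theorem follows from three lemmas, proved in Appendix B.

**Lemma 4.5 (Outer Loop).** Suppose all subproblems are solved to distance $\zeta$. A phase that starts with $F(x)-F(x^*)\le\Delta$ ends with gap at most $\Delta/2$ and uses at most $40P$ subproblems.

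**Lemma 4.6 (Localization).** Suppose $\mathcal E(\bar x)\le\Gamma$. Steps 1 and 2 use at most $C(N+d^2)\lambda^2$ gradients and give $\kappa\le C(N+d^{2p+4}\lambda)$. With probability at least $1-e^{-C\lambda}$,
$$x^\circ\in Y\subseteq\mathcal T\cap B(\bar x,r),\qquad \max_{x,x'\in Y}\|x-x'\|_{\bar H}^2\le40,\qquad\nabla^2f_i\preceq\kappa_iW\ \text{ on }Y.\tag{5}$$

**Lemma 4.7 (Variance Reduction).** If (5) holds and $\kappa\le e^{C\lambda}$, Step 3 uses at most $C(N+\kappa)\lambda$ gradients. It returns $\tilde x$ with $\mathcal E(\tilde x)\le\Gamma/2$ with probability at least $1-e^{-C\lambda}$.

The constants in the failure exponents can be made arbitrarily large by enlarging the constants in the algorithm.

Lemma 4.6 is the main step. A few random probes bound a convex function on a small ellipsoid. Extrapolating its Taylor polynomial to $Y$ loses a factor $d^{O(p)}$. This loss multiplies only the numbers $M_i$, whose *sum* is $\tilde O(d^2\Gamma)$ however large $N$ is. The Taylor remainder is present in all $N$ components, but it incurs no dimension factor.

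*Proof of Theorem 4.3.* Initially $F(0)-F(x^*)\le NL_1R^2$, so $O(\lambda)$ phases suffice. On $X$ we have $\|\nabla\Phi\|\le2R(NL_1+\Lambda)$, so the initial $\Gamma$ is valid.

Strong convexity and the optimality of $x^\circ$ give $\Lambda\|x-x^\circ\|^2\le\mathcal E(x)$ on $\mathcal T$. Hence $O(\lambda)$ successful stages solve a subproblem to distance $\zeta$. There are $O(P\lambda^2)$ stages in total, and each costs at most $C(N+d^{2p+4})\lambda^2$. A union bound over the first failing stage completes the proof. ∎

## 5. Optimality

### 5.1 Higher-order oracles do not improve the rate

A *$p$-th order oracle* answers a query $(i,x)$, for any $x\in\mathbb R^d$, with the value of $f_i$ and all its derivatives up to order $p$.

**Theorem 5.1.** Let $L_1\ge C\max\{LR^{p-1},N\epsilon/R^2\}$. Any randomized algorithm that solves (1) under Assumption 4.1 with a $p$-th order oracle needs at least
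$$cN\min\big\{P,\ N,\ 1+(d/\log2N)^{1/3}\big\}$$
queries.

Consequently, if $N\ge d^{2p+4}$ and $P\le1+(d/\log2N)^{1/3}$, the complexity is $\tilde\Theta(NP)$ for every oracle order from $1$ to $p$.

### 5.2 How many samples are needed

Convex polynomials of degree at most $p$ have $L=0$. A $p$-th order oracle determines all $N$ of them in $N$ queries. The next theorem shows when gradients can compete.

**Theorem 5.2.** Let $p$ be even, and let the components be convex polynomials of degree at most $p$ satisfying Assumption 4.1.

**(a)** Problem (1) can be solved with $\tilde O(N+d^{p/2+2})$ gradients.

**(b)** Let $d\le N\le d^{p/2-1}$. For some parameters with $L_1R^2/\epsilon\le Cd^C$, any randomized algorithm that solves (1) from values and gradients needs at least
$$cN\big(d^{p/2-1}/N\big)^{2/(5p)}$$
queries.

Part (a) is proved in Appendix B. The lower bounds are proved in Appendix C.

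## 6. Discussion and Future Work

The results separate two roles of higher derivatives. Their *regularity* improves the rate and removes polynomial dependence on conditioning. *Access* to them becomes unnecessary once the data set is large enough.

Several limitations remain. The guarantees concern oracle complexity, and no practical efficiency is claimed. The bounds do not match beyond about $d^{1/3}$ passes, and cutting planes are preferable beyond $d$ passes. For non-polynomial components, the additive term $d^{2p+4}$ may be reducible toward $d^{p/2}$. Convexity of each component is essential to the probing argument, so the nonconvex setting of [3] is not covered.

## 7. Conclusion

A trust-region method with SVRG and a metric learned from gradient differences attains the optimal $p$-th order rate on large convex finite sums, for every $p\ge2$. For polynomial losses of even degree $p$, gradients can replace all higher derivatives from sample size $d^{p/2+O(1)}$ onward, and the exponent $p/2$ is sharp.

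## Appendix A. Useful lemmas

**Lemma A.1.** Let $\phi(\alpha,\beta)$ be a polynomial of degree at most $p$ with $|\phi|\le M$ on the triangle $\{\alpha,\beta\ge0,\ \alpha+\beta\le1\}$. Then $|\partial_\beta^2\phi(t,0)|\le CMt^{p-2}$ for $t\ge1$.

*Proof.* Norms on this finite-dimensional space are equivalent, so every coefficient of $\phi$ has magnitude at most $CM$. ∎

**Lemma A.2.** Let $D$ be convex and differentiable, and let $H\succ0$. Let $\xi_1,\dots,\xi_q$ be independent uniform sign vectors or standard Gaussian vectors. With probability at least $1-(29/32)^q$,
$$\max_{\|u\|_H\le1/2}D(u)\le\max_lD(H^{-1/2}\xi_l).$$

*Proof.* Assume $H=I$. Let $u$ attain the maximum on the left, and put $a=\nabla D(u)$. If $a^T\xi\ge\|a\|/2$, then $a^T\xi\ge a^Tu$, and convexity gives $D(\xi)\ge D(u)$. Since $\mathbb E(a^T\xi)^4\le3\|a\|^4$, symmetry and the Paley–Zygmund inequality give this event probability at least $3/32$. ∎

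The following standard facts are also used.

**(F1) Shallow cuts** [24, §3.3]. The part of $\{\|x-z\|_A\le1\}$ satisfying $\langle w,x-z\rangle\le\|w\|_{A^{-1}}/(2d)$, with $w\ne0$, lies in an explicit ellipsoid of at most $e^{-c/d}$ times the volume.

**(F2) Gaussian polynomials** [25, Ch. 5]. A polynomial $\phi$ of degree at most $p$ in a Gaussian vector satisfies $\|\phi\|_{L^m}\le(m-1)^{p/2}\|\phi\|_{L^2}$ for $m\ge2$. If $\phi\ge0$, the Hölder, Markov and Paley–Zygmund inequalities then give, for $t\ge1$,
$$\Pr(\phi>Ct^{p/2}\mathbb E\phi)\le e^{-t},\qquad\Pr(\phi\ge\mathbb E\phi/2)\ge c.$$

**(F3) Random directions.** Let $v$ be uniform on the unit sphere of $\mathbb R^k$. Then $\Pr(|v_1|\ge s)\le2e^{-ks^2/2}$. Its projection $v'$ onto a fixed subspace of dimension at most $m$ satisfies $\mathbb E\|v'\|^{2p-2}\le C(m/k)^{p-1}$.

## Appendix B. Proofs of the upper bounds

### Proof of Lemma 4.5

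Let $x_k^\bullet$ minimize $\Phi=F+\frac\Lambda2\|\cdot-y_k\|^2$ over $X$, and put $u_k=y_k-x_k^\bullet$.

*Trust-region steps.* Consider a step from $w$ whose exact solution is $x^\circ\ne x_k^\bullet$. The function $\Phi$ strictly decreases along the segment from $x^\circ$ to $x_k^\bullet$, so this segment leaves $B(w,\varrho/2)$ immediately. Therefore $\|x^\circ-w\|=\varrho/2$ and $\langle x^\circ-w,x_k^\bullet-x^\circ\rangle\ge0$. The computed point $w'$ then satisfies
$$\|w'-x_k^\bullet\|^2\le\|w-x_k^\bullet\|^2-\varrho^2/4+4R\zeta\le\|w-x_k^\bullet\|^2-\varrho^2/8.$$
Such a step is longer than $\varrho/4$.

Once $x^\circ=x_k^\bullet$, any further step has the same exact solution and length at most $2\zeta\le\varrho/4$. The loop thus stops within $2+8\|u_k\|^2/\varrho^2$ steps, with $\|x_{k+1}-x_k^\bullet\|\le\zeta$.

*Acceleration.* Optimality gives
$$F(x)\ge F(x_k^\bullet)+\Lambda\langle u_k,x-x_k^\bullet\rangle\qquad(x\in X).$$
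Take $x=(1-1/P)x_k+x^*/P$, so that $x-x_k^\bullet=u_k+(x^*-v_k)/P$. Put $\delta_k=F(x_k)-F(x^*)$ and $b_k=\frac\Lambda{2P^2}\|v_k-x^*\|^2$. Convexity and completing the square give
$$F(x_k^\bullet)-F(x^*)+\frac\Lambda{2P^2}\|v_k-Pu_k-x^*\|^2+\frac\Lambda2\|u_k\|^2\le\Big(1-\frac1P\Big)\delta_k+b_k.$$
Projecting $v_k-Pu_k$ onto $X$ preserves this inequality. Replacing $x_k^\bullet$ by $x_{k+1}$ in the first two terms then costs at most $2R(NL_1+\Lambda)\zeta\le\Delta/(8P)$. Summing and using $b_0\le\Delta/2$ yields
$$\frac1P\sum_{k<4P}\delta_k+\frac\Lambda2\sum_{k<4P}\|u_k\|^2\le2\Delta.$$
The average iterate has gap at most $\Delta/2$. Also $\sum_k\|u_k\|^2\le4P\varrho^2$, so there are at most $8P+32P$ subproblems. ∎

### Proof of Lemma 4.6

Let $D_i(x)=f_i(x)-f_i(\bar x)-\langle\nabla f_i(\bar x),x-\bar x\rangle\ge0$ and $D_G=\sum_{i\in G}D_i$. Expanding $\Phi$ at $\bar x$ gives
$$\sum_iD_i(x^\circ)+\tfrac\Lambda2\|x^\circ-\bar x\|^2=\mathcal E(\bar x)-\big(\Phi(\bar x)-\Phi(x^\circ)\big).$$
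Strong convexity therefore implies
$$\sum_iD_i(x^\circ)+\Lambda\|x^\circ-\bar x\|^2\le\Gamma.\tag{6}$$
Thus $x^\circ\in B(\bar x,r)$. By (4),
$$Lr^{p-1}\le\Lambda,\qquad Lr^{p+1}\le\Gamma.\tag{7}$$

*The cuts are valid.* Each probe satisfies $\|h_l\|_A\le\|h_l\|_H\le1/(4d)$ and $\|h_l\|\le r$. All queries lie in $B(\bar x,3r)\subseteq B(0,4R)$, so $\|w_l\|\le3NL_1r$.

Since $w_l=\nabla D_G(z+h_l)$, convexity and (6) give $\langle w_l,x^\circ-z-h_l\rangle\le\Gamma$. Put $\nu=\min\{r,\Gamma/(3NL_1r)\}$. If $\|w_l\|_{A^{-1}}>8d\Gamma$, every $x\in B(x^\circ,\nu)$ satisfies
$$\langle w_l,x-z\rangle\le2\Gamma+\frac{\|w_l\|_{A^{-1}}}{4d}\le\frac{\|w_l\|_{A^{-1}}}{2d}.$$
The other type of cut retains all of $B(\bar x,2r)$. Hence $E$ always contains $B(x^\circ,\nu)$.

*Cost.* We have $r/\nu\le1+3NL_1/\Lambda$. By (F1), a group is accepted after $J\le Cd^2\lambda$ cuts.

Running the $n$ ellipsoid methods separately would repeat these cuts, so Step 1 is carried out with **one shared ellipsoid**. It is initialized to $B(\bar x,2r)$ once per stage, and each group continues from the ellipsoid at which the preceding group was accepted. Every cut, from any group, retains $B(x^\circ,\nu)$. Thus $J\le Cd^2\lambda$ bounds the number of cuts over all groups together.

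There are at most $n+J$ tests, each using $(q+1)\lceil N/n\rceil$ gradients. Including the gradients at $\bar x$, the cost is at most $C(N+d^2)\lambda^2$.

*Total weight.* For an accepted group,
$$\sum_{i\in G}\langle\nabla f_i(z+h_l)-\nabla f_i(z),h_l\rangle=\langle w_l-w_0,h_l\rangle\le4\Gamma.$$
Every summand is nonnegative, so $\sum_{i\in G}M_i\le4q\Gamma$. Hence
$$\kappa\le C(N+n^2\sigma^{-p}q)\le C(N+d^{2p+4}\lambda).$$

*Diameter.* Fix a group, with accepted center $z$ and metric $H=H_G$. For $x\in Y$ we have $\|x-z\|\le3r$, and thus $\|x-z\|_H^2\le1+9$. The squared $H_G$-diameter of $Y$ is at most $40$. Averaging over groups gives the same bound for $\bar H$.

*Curvature.* For $i\in G$, define
$$\hat D_i(u)=f_i(z+u)-f_i(z)-\langle\nabla f_i(z),u\rangle.$$
Convexity gives $\hat D_i(h_l)\le M_i$. Apply Lemma A.2 with the matrix $H/\sigma^2$, and take a union bound over tests and components. With probability at least $1-e^{-C\lambda}$,
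$$0\le\hat D_i(u)\le M_i\qquad\text{whenever }\|u\|_H\le\sigma/2.$$

Let $\psi_i$ be the order-$p$ Taylor polynomial of $\hat D_i$ at zero. On this small ellipsoid $\|u\|\le\sigma r$, so (7) gives $|\psi_i|\le M_i+\sigma^{p+1}\Gamma$.

For $\|u\|_H\le4$ and $\|v\|_H=\sigma/2$, apply Lemma A.1 to $\psi_i(\alpha u/t+\beta v)$ with $t=8/\sigma$. This gives
$$\nabla^2\psi_i(u)\preceq C(\sigma^{-p}M_i+\sigma\Gamma)H.$$
For $x\in Y$, the Taylor remainder of the Hessian has norm at most $L(3r)^{p-1}\le C\Lambda$. Since $H\preceq n\bar H$ and $n\sigma\le1$,
$$\nabla^2f_i(x)\preceq C(n\sigma^{-p}M_i+\Gamma)\bar H+C\Lambda I\preceq\kappa_iW.\qquad∎$$

### Proof of Lemma 4.7

Let $x^+$ minimize $\Psi$ over $Y$. Its optimality condition, tested at $x^\circ$, gives
$$\mathcal E(x^+)\le\frac\Gamma{40}(x^+-\hat z)^T\bar H(x^\circ-x^+)\le\frac\Gamma{160}\|x^\circ-\hat z\|_{\bar H}^2\le\frac\Gamma4.$$
The function $\mathcal E$ is $4R(NL_1+\Lambda)$-Lipschitz on $X$. It therefore suffices to find $x^+$ to Euclidean distance $\Gamma/(16R(NL_1+\Lambda))$.

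Use coordinates in which $W=\nabla^2f_0=I$. Define
$$e(x)=\langle\nabla\Psi(x)-\nabla\Psi(x^+),x-x^+\rangle\ge\|x-x^+\|^2.$$
For $x\in Y$, we can write $\nabla f_i(x)-\nabla f_i(x^+)=B_i(x-x^+)$ with $0\preceq B_i\preceq\kappa_iI$. Hence
$$\sum_{i=0}^N\frac\kappa{\kappa_i}\|\nabla f_i(x)-\nabla f_i(x^+)\|^2\le\kappa\,e(x).$$
Apply this at both $x$ and $\tilde x$, and bound a variance by a second moment. This gives
$$\mathbb E\|\bar g-\nabla\Psi(x^+)\|^2\le2\kappa\big(e(x)+e(\tilde x)\big).$$

An inner step is a projected gradient step of size $\eta=1/(5\kappa)$. The point $x^+$ is fixed by the exact version of this step. By nonexpansiveness, the next iterate $x'$ satisfies
$$\mathbb E\|x'-x^+\|^2\le\|x-x^+\|^2-\tfrac85\eta\,e(x)+\tfrac25\eta\,e(\tilde x).$$
Summing over an epoch gives
$$\mathbb E\,e(\tilde x_{\rm new})\le\Big(\frac5{8\eta S}+\frac14\Big)e(\tilde x)\le\frac12e(\tilde x).$$
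Initially $e(\hat z)\le\kappa\|\hat z-x^+\|_W^2\le5\kappa\Gamma$. In the original coordinates $W\succeq\Lambda I$. Markov's inequality now gives the required accuracy and confidence after $C\lambda$ epochs, each costing at most $N+2S$ gradients. ∎

### Proof of Theorem 5.2(a)

Here $P=1$. It suffices to replace Steps 1 and 2 by a procedure that achieves (5) with $\tilde O(N+d^2)$ gradients and $\kappa=\tilde O(N+d^{p/2+2})$.

Translate $\bar x$ to the origin. By polynomial interpolation, a value of $D_i$ is determined by $p$ gradients, and a Hessian by $pd$ gradients.

Start with $H=H_0=Cd\lambda r^{-2}I$, shared by all groups. To test a group $G$, draw $h_1,\dots,h_q\sim\mathcal N(0,H^{-1})$.

- If all $D_G(h_l)\le\Gamma$, accept the group and set $M_i=\max_lD_i(h_l)$.
- Otherwise let $h$ be the probe maximizing $\tau(h)=\operatorname{tr}(H^{-1}\nabla^2D_G(h))$. Add $\nabla^2D_G(h)/\tau(h)$ to $H$ and test again.

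Put $\mu=\mathbb ED_G(h_1)$. Gaussian integration by parts and convexity give
$$\mathbb E\tau(h_1)=\mathbb E\langle\nabla D_G(h_1),h_1\rangle\ge\mu.$$
By (F2) and the Gaussian tail bound, each test has the following properties with probability at least $1-e^{-C\lambda}$:
$$\max_l\|h_l\|\le r,\qquad\max_lD_G(h_l)\le C\lambda^{p/2}\mu,\qquad\max_l\tau(h_l)\ge\mu/2.$$
At a failed test, they imply
$$\Gamma+D_G(h)\le C\lambda^{p/2}\tau(h).\tag{8}$$

Each update at least doubles $\det H$, because $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$. By (8), its norm is at most $C\lambda^{p/2}NL_1/\Gamma$. After $J$ updates,
$$2^J\le\big(1+CJ\lambda^{p/2}NL_1/\Lambda\big)^d,$$
so $J\le Cd\lambda$. The total cost is at most $Cq(n+Jd)\lceil N/n\rceil=\tilde O(N+d^2)$.

By (6) and convexity, $0\le D_G\le\Gamma+D_G(h)$ on the triangle with vertices $0,h,x^\circ$. Lemma A.1 and (8) give
$$(x^\circ)^T\nabla^2D_G(h)\,x^\circ\le C\lambda^{p/2}\tau(h).$$
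The final metric therefore satisfies $\|x^\circ\|_H^2\le\rho^2:=Cd\lambda^{1+p/2}$.

Set $\bar H=H/\rho^2$ and $Y=\mathcal T\cap B(0,r)\cap\{\|x\|_H\le\rho\}$. Since $H$ only increases, Lemma A.2 gives $D_i\le M_i$ on $\{\|x\|_H\le1/2\}$, with the same confidence. Lemma A.1 then gives $\nabla^2f_i\preceq C\rho^pM_i\bar H$ on $Y$.

Thus (5) holds with $\kappa_i=1+C\rho^pM_i/\Gamma$. Finally, $\sum_iM_i\le nq\Gamma$, so $\kappa=\tilde O(N+d^{p/2+2})$. ∎

## Appendix C. Proofs of the lower bounds

### Common setup

First, more than $N/4$ queries are necessary whenever $L_1R^2>N\epsilon$. Let one uniformly chosen component be $\pm L_1R\,e_1^Tx$, with a random sign, and let all others vanish. With $N/4$ queries, the success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$. This proves both lower bounds whenever the integer $T$ chosen below is less than $2$.

Now let $2\le T\le\min\{N,d\}/2$. Draw a uniformly random orthonormal frame $v_1,\dots,v_T$ and, independently, uniformly random distinct indices $o_1,\dots,o_T$. In this appendix, $x_j=v_j^Tx$ and $x_0=1$.

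Component $o_j$ will contain a *link* depending on $x_{j-1}-x_j$. Take $R=\sqrt T$, so that $x^\dagger=\sum_jv_j$ is feasible. Fix the algorithm's random seed, and give it $K\le NT/16$ queries.

Each proof compares the real run with an *ideal run*. The ideal run starts at level $1$. At level $k$, a query to $o_{k+1}$ raises the level to $k+1$ before it is answered. Answers at level $k$ depend on the frame and indices only through $v_1,\dots,v_k$ and $o_1,\dots,o_k$.

**Lemma C.1.** The ideal run ends below level $T$ with probability at least $1/2$.

*Proof.* On reaching level $k$, the index $o_{k+1}$ is conditionally uniform on at least $N/2$ values. Finding it takes more than $N/4$ queries with conditional probability at least $1/2$. The number of such levels dominates a $\mathrm{Binomial}(T-1,1/2)$ variable. With probability at least $1/2$, reaching level $T$ therefore takes more than $N(T-1)/8\ge K$ queries. ∎

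### Proof of Theorem 5.1

*Construction.* Put $\gamma=1/(8T)$ and $s(x)=\sqrt{1+\|x\|^2/T}$. Define
$$\omega(x)=\gamma s(x)-2\gamma,\qquad\ell_j(x)=x_{j-1}-x_j-2\gamma.$$
Let $U$ have a fixed smooth density supported in $[1/2,1]$, and put
$$\chi(a,b)=\mathbb E\max\{Ua,b,0\}^{p+1}.$$
Set $f_{o_j}=\chi(\ell_j,\omega)$, and let every other component be $\omega_+^{p+1}$. All components are convex. Moreover, $\chi(a,b)=b_+^{p+1}$ whenever $a\le b$.

*Smoothness.* The function $\chi$ is homogeneous of degree $p+1$. It is smooth for $a,b>0$, as the substitution $t=Ua$ shows. Near every other nonzero point, it equals $b_+^{p+1}$ or a constant times $a_+^{p+1}$. Its $p$-th derivative is therefore Lipschitz, and
$$\|D^m\chi(a,b)\|\le C\|(a,b)\|^{p+1-m}$$
for $m\le p+1$, almost everywhere when $m=p+1$.

With $t=\sqrt{T+\|x\|^2}$, the map $(\ell_j,\omega)$ has $k$-th derivative of norm at most $Ct^{1-k}$ for $0\le k\le p+1$. In each chain-rule term of order $p+1$, the powers of $t$ cancel. Every component thus has a $C$-Lipschitz $p$-th derivative.

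*Hiding.* At level $k$, the ideal run answers truthfully for $o_1,\dots,o_k$ and uses $\omega_+^{p+1}$ for all other indices. Suppose every query or output $x$ produced at level $k$ satisfies
$$|x_j|<\gamma s(x)/2\qquad\text{for all }j>k.\tag{9}$$
Then $\ell_j<\omega$ near $x$ for all $j\ge k+2$, so the real and ideal runs coincide.

By (F3) and a union bound in the ideal run, (9) fails with probability at most $2N^3e^{-d/(1024T^3)}$. This is at most $1/10$ if $T^3\le cd/\log2N$.

*Gap.* We have $F(x^\dagger)=0$. By Lemma C.1, with probability at least $2/5$ the output satisfies $x_T\le1/4$. In that case $\sum_j\ell_j(x)\ge1/2$, and Jensen's inequality gives
$$F(x)\ge\sum_j(\ell_j(x)/2)_+^{p+1}\ge T(4T)^{-p-1}.$$

Rescale to the prescribed radius $R$ and constant $L$. The gap in $f$ becomes at least
$$\frac{cLR^{p+1}}{NT^{(3p+1)/2}}.$$
The derivative bounds above give Assumption 4.1 for $L_1\ge CLR^{p-1}$. Choose $T=\lfloor c\min\{P,N,(d/\log2N)^{1/3}\}\rfloor$ with $c$ small. If $T\ge2$, the gap exceeds $\epsilon$, and the algorithm fails with probability at least $2/5$. ∎

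### Proof of Theorem 5.2(b)

Take $T=\lfloor c(d^{p/2-1}/N)^{2/(5p)}\rfloor$ with $c$ small, and assume $T\ge2$. Then $T\le cd^{1/5}$, so $T/d$ is as small as needed.

*Construction.* Let $Z_1,\dots,Z_N$ be order-$p$ tensors with independent standard Gaussian entries. Define
$$f_i(x)=\eta\big(\beta\|x\|^p+\langle Z_i,x^{\otimes p}\rangle\big)+\sum_{j:o_j=i}(x_{j-1}-x_j)^p,$$
where
$$\beta=C\sqrt d,\qquad\eta=\frac{(2T)^{-p}\,T^{-p/2}}{4N\beta}.$$

Take a $1/(2p)$-net of the sphere in each tensor argument. A Gaussian union bound shows that, with probability at least $0.99$, every $Z_i$ has multilinear operator norm at most $\beta/p$.

On this event the term in parentheses is convex, since $\nabla^2\|x\|^p\succeq p\|x\|^{p-2}I$. It also lies between $0$ and $2\beta\|x\|^p$. Hence $F(x^\dagger)\le\frac12(2T)^{-p}$, while $x_T\le1/2$ implies $F(x)\ge(2T)^{-p}$. Such an $x$ fails at accuracy $\epsilon=(2T)^{-p}/(4N)$. Assumption 4.1 holds with $L_1=CT^{p/2}$, so $L_1R^2/\epsilon\le Cd^C$.

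*The ideal run.* The following comparison uses the unconditioned Gaussian tensors. Condition on the frame and indices. Apart from known terms, including the first link, an answer consists of linear measurements of a tensor. This tensor is $\eta Z_i+a_j^{\otimes p}$ when $i=o_j$ with $j\ge2$, where $a_j=v_{j-1}-v_j$. Otherwise it is $\eta Z_i$.

For each component, orthonormalize the measurement functionals as they arrive. For $i=o_j$, each new unit functional $e$ yields a conditionally Gaussian observation with variance $\eta^2$ and mean $\langle e,a_j^{\otimes p}\rangle$. Define the ideal run by replacing this mean with zero while the level is below $j$.

Call a query to $o_j$ *early* if it is answered below level $j$. Early queries occur only at levels at most $j-2$. Stop both runs just before any $o_j$ receives more than $m=10T^2$ early queries.

At most $K/m$ indices receive more than $m$ queries at levels up to $j-2$. In the unstopped ideal run, $o_j$ is conditionally uniform on at least $N/2$ indices given those queries and $o_1,\dots,o_{j-1}$. The probability of stopping is therefore at most $2TK/(mN)\le1/80$.

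*Indistinguishability.* Let $S_j$ be the span of the early query points for $o_j$, and let $a_j'$ be the projection of $a_j$ onto $S_j$. Each early measurement functional is a sum of product tensors with at least $p-1$ factors in $S_j$. The projection of $a_j^{\otimes p}$ onto their span thus has squared norm at most $2p\|a_j'\|^{2p-2}$.

In the ideal run, given $S_j$ and $v_1,\dots,v_{j-2}$, the vector $a_j/\sqrt2$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The chain rule for relative entropy and (F3) give
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{CT}{\eta^2}\Big(\frac md\Big)^{p-1}\le CN^2T^{5p-1}d^{2-p}.$$
This concerns the joint laws of the frame, the indices and the stopped transcript. For small $c$, Pinsker's inequality makes their total variation distance at most $1/50$.

*Conclusion.* If the ideal run ends below level $T$, its output has conditional second moment $\mathbb Ex_T^2\le2T/d$. Combine Lemma C.1, Chebyshev's inequality and the bounds above. In the real run, the instance is admissible and the output has $x_T\le1/2$ with probability at least
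$$\frac12-\frac1{80}-\frac{8T}d-\frac1{50}-\frac1{100}>\frac13.$$
So $NT/16$ queries do not suffice. ∎
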